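# A short proof of strong convergence for a double-inertial subgradient-extragradient algorithm under a Minty condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Kitkuan, Padcharoen and Thianwan state a strong convergence theorem for a double-inertial subgradient-extragradient algorithm. It concerns a Lipschitz, sequentially weakly continuous, "weakly pseudomonotone" operator and a demicontractive mapping. With their definition of weak pseudomonotonicity, which is that of Brezis, the statement is false, even on the real line. We prove its full conclusion, keeping all their other hypotheses and parameter ranges, after either of two corrections: adding the Minty inequality at the intended limit, or using pseudomonotonicity in the sense of Karamardian. The proof needs no preliminary boundedness argument and no auxiliary lemma on real sequences.

*2010 Mathematics Subject Classification.* 47H09, 47H10, 47J20, 47J25.

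*Key words and phrases.* Subgradient-extragradient algorithm, inertial terms, viscosity approximation, Minty condition.

## 1. INTRODUCTION

Many problems in optimization and imaging ask for a solution of a variational inequality that is also a fixed point of a given mapping. Standard tools for the first requirement are the extragradient method [9], its subgradient version [5], and projection and contraction methods [6, 15]. A viscosity step [13] is added to obtain convergence in norm.

Kitkuan, Padcharoen and Thianwan [8] combine these tools with two inertial terms and an adaptive step size. Their main result, Theorem 3.1 of [8], asserts that the iterates converge strongly to a distinguished common solution $\hat x$.

Proofs of such results usually have three stages. One shows that the iterates are bounded, derives recursions for $\|x_n-\hat x\|^2$, and applies a lemma on real sequences, such as those of Xu [20], Maingé [11], or Saejung and Yotkaew [14]. See [19] for an inertial example and [1] for a general theorem on quasi-nonexpansive mappings. The argument in [8] takes this route, with nine auxiliary constants. The shortest complete argument of this kind known to us is that of Sulaver [17, Lemmas 2.1–2.2 and Theorem 3.1], for a different, non-inertial viscosity scheme. It also has all three stages.

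This paper makes two contributions. First, we show that **Theorem 3.1 of [8] is false as printed**, so its literal statement cannot be proved. We correct the hypothesis on the operator in two ways and leave the iteration, the parameter ranges and the conclusion unchanged.

Second, we replace the three stages by one assertion: for each $r>0$ there is $c>0$ such that
$$\|x_{n+1}-\hat x\|\le\max\{r,\ \|x_n-\hat x\|-c\alpha_n\}\quad\text{for all large }n. \tag{1.1}$$
Here $\alpha_n$ is the viscosity weight, and convergence follows at once because $\sum\alpha_n=\infty$. At the indices where (1.1) fails, a single inequality for unsquared distances gives boundedness, vanishing residuals, and a contradiction. No lemma of [8] and no other convergence theorem for such iterations is invoked.

Several ingredients come from earlier work. The step-size argument follows Liu and Yang [10] and [8]. The estimates for the projection and contraction step are classical [4, 6, 15], and Minty-type hypotheses were used by Solodov and Svaiter [16]. Measuring progress by an unsquared loss of distance goes back to Bruck and Reich [3]. Examining only the indices where descent fails is the idea behind [11, 14, 17]. Arguments that drive a sequence into a small ball and keep it there are also known; compare [18]. What we add is the direct proof of (1.1).

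Section 2 fixes the terminology, and Section 3 proves the corrected theorem. Section 4 contains the counterexample. Section 5 treats image restoration, and Section 6 concludes.

## 2. PRELIMINARIES

Throughout, $X$ is a real Hilbert space, and $\to$ and $\rightharpoonup$ denote strong and weak convergence. For $K\subset X$ and $T,F:X\to X$, put
$$\mathrm{VI}(K,T)=\{x\in K:\langle Tx,y-x\rangle\ge0\ \ \forall y\in K\},\qquad \mathrm{Fix}(F)=\{x\in X:Fx=x\}.$$
We use the following terms.

$(m_1)$ $T$ is *pseudomonotone* on $K$ (Karamardian [7]) if, for all $x,y\in K$,
$$\langle Tx,y-x\rangle\ge0\ \Longrightarrow\ \langle Ty,y-x\rangle\ge0.$$
Every monotone operator has this property.

$(m_2)$ $T$ is *sequentially weakly continuous* if $z_j\rightharpoonup z$ implies $Tz_j\rightharpoonup Tz$.

$(m_3)$ $I-F$ is *demiclosed at zero* if $z_j\rightharpoonup z$ and $z_j-Fz_j\to0$ imply $Fz=z$.

$(m_4)$ $F$ is *$\kappa$-demicontractive*, where $0\le\kappa<1$, if $\|Fx-z\|^2\le\|x-z\|^2+\kappa\|x-Fx\|^2$ for all $x\in X$ and $z\in\mathrm{Fix}(F)$. After expanding the left side, this reads
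$$2\langle x-Fx,x-z\rangle\ge(1-\kappa)\|x-Fx\|^2. \tag{2.1}$$

The definition of demicontractivity in [8] is printed with $x\in K$. It is applied there at points that need not lie in $K$, so we read it on $X$, as usual.

**Definition 2.1** ([2]; [8, Definition 2.1]). $T$ is *weakly pseudomonotone* on $K$ if, whenever $z_j\in K$, $z_j\rightharpoonup z\in K$ and $\limsup_j\langle Tz_j,z_j-z\rangle\le0$, we have
$$\langle Tz,z-y\rangle\le\liminf_j\langle Tz_j,z_j-y\rangle\qquad\forall y\in K.$$

We take for granted Banach's contraction principle, the weak closedness of closed convex sets, and the existence of weakly convergent subsequences of bounded sequences. The only other fact quoted is the standard property of the metric projection.

**Lemma 2.1.** *If $C\subset X$ is nonempty, closed and convex, then $\langle x-P_Cx,\,y-P_Cx\rangle\le0$ for all $x\in X$ and $y\in C$.*

**Lemma 2.2.** *If $t\ge0$ and $2\langle h,x-z\rangle\ge\tau\|h\|^2$, then*
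$$\|x-th-z\|^2\le\|x-z\|^2-t(\tau-t)\|h\|^2.$$

*Proof.* The left side equals $\|x-z\|^2-2t\langle h,x-z\rangle+t^2\|h\|^2$. □

## 3. MAIN RESULTS

The hypotheses of [8], with their original numbering, are these.

- $(C_1)$ $K\subset X$ is a nonempty closed convex set.
- $(C_2)$ $T:X\to X$ has Lipschitz constant $L>0$ and is weakly pseudomonotone on $K$.
- $(C_3)$ $\Omega:=\mathrm{Fix}(F)\cap\mathrm{VI}(K,T)$ is a nonempty closed convex set.
- $(C_4)$ $T$ is sequentially weakly continuous.
- $(C_5)$ $J:X\to X$ is nonexpansive.
- $(C_6)$ $F:X\to X$ is $\kappa$-demicontractive, with $I-F$ demiclosed at zero.
- $(C_7)$ $\alpha_n,\beta_n\in(0,1)$ and $\phi_n,\theta_n>0$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\phi_n/\alpha_n\to0$ and $\theta_n/\alpha_n\to0$.
- $(C_8)$ $f:X\to X$ has Lipschitz constant $\eta\in[0,1)$.
- $(C_9)$ $\gamma_n,l_n\ge0$ and $b_n\ge1$ satisfy $\sum\gamma_n<\infty$, $l_n\to0$ and $b_n\to1$; also $\delta_1>0$.

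The contraction $P_\Omega\circ f$ has a unique fixed point, which we denote by $\hat x$. The *Minty condition* at this point is
$$\langle Ty,y-\hat x\rangle\ge0\qquad\forall y\in K. \tag{M}$$
Example 4.1 shows that $(C_1)$–$(C_9)$ alone do not give convergence. We therefore work in either of two settings.

- **(A)** $(C_1)$–$(C_9)$ and (M) hold.
- **(B)** $(C_1)$–$(C_9)$ hold with "pseudomonotone" in place of "weakly pseudomonotone" in $(C_2)$.

In setting (B), condition (M) is automatic: apply $(m_1)$ with $x=\hat x\in\mathrm{VI}(K,T)$.

---

**Algorithm 1** ([8])

**Initialization.** Fix $\varepsilon,\varsigma>0$, $\rho\in(0,2)$, $\mu\in(0,1)$, numbers $\sigma_n\in[a,b]\subset(0,1-\kappa)$, and $x_0,x_1\in X$. For $n\ge1$, perform the following steps.

**Step 1.** Pick
$$0\le\varepsilon_n\le\min\Big\{\frac{n-1}{n+\varepsilon-1},\frac{\phi_n}{\|x_n-x_{n-1}\|}\Big\},\qquad 0\le\varsigma_n\le\min\Big\{\frac{n-1}{n+\varsigma-1},\frac{\theta_n}{\|x_n-x_{n-1}\|}\Big\},$$
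dropping the second entries if $x_n=x_{n-1}$.

**Step 2.** Set
$$\begin{aligned}p_n&=x_n+(1-\alpha_n)\varepsilon_n(Jx_n-Jx_{n-1}),\\ q_n&=x_n+(1-\beta_n)\varsigma_n(Jx_n-Jx_{n-1}),\\ v_n&=P_K(p_n-\delta_nTp_n).\end{aligned}$$

**Step 3.** Set
$$k_n=p_n-v_n-\delta_n(Tp_n-Tv_n),\qquad \vartheta_n=\frac{\langle p_n-v_n,k_n\rangle}{\|k_n\|^2}\quad(\vartheta_n=0\text{ if }k_n=0),$$
$$M_n=\{z\in X:\langle p_n-\delta_nTp_n-v_n,z-v_n\rangle\le0\},\qquad s_n=P_{M_n}(p_n-\rho\vartheta_nk_n).$$

**Step 4.** Set
$$m_n=(1-\sigma_n)s_n+\sigma_nFs_n,\qquad x_{n+1}=\alpha_nf(q_n)+(1-\alpha_n)m_n,$$
$$\delta_{n+1}=\min\Big\{\frac{(l_n+b_n\mu)\|p_n-v_n\|}{\|Tp_n-Tv_n\|},\ \delta_n+\gamma_n\Big\}, \tag{3.1}$$
dropping the first entry if $Tp_n=Tv_n$.

---

In [8] the iteration is halted if $p_n=v_n$, or if $Tp_n=0$ and $p_n\in K$. We omit this test, so every infinite run of the original algorithm is covered.

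**Remark 3.1.** Step 1 and $(C_5)$ give
$$\|p_n-x_n\|\le\phi_n,\qquad\|q_n-x_n\|\le\theta_n. \tag{3.2}$$
Nothing else about the inertial terms will be used. Lemma 2.1 gives $K\subset M_n$. Since $p_n-\delta_nTp_n-v_n=k_n-\delta_nTv_n$, this inclusion says that
$$\langle k_n,y-v_n\rangle\le\delta_n\langle Tv_n,y-v_n\rangle\qquad\forall y\in K. \tag{3.3}$$

From now on, write $h_n=\vartheta_nk_n$ and $\lambda=(1+\mu)/2\in(\mu,1)$.

**Lemma 3.1.** *Let $T$ be $L$-Lipschitz and assume $(C_9)$. Then $\delta_n\ge\min\{\delta_1,\mu/L\}$ for every $n$. For all large $n$, we have $\vartheta_n\ge0$ and*
$$(1-\lambda)\|p_n-v_n\|\le\|k_n\|\le2\|h_n\|. \tag{3.4}$$

*Proof.* The quotient in (3.1) is at least $\mu/L$, so the lower bound follows by induction. The sequence $\delta_n+\sum_{i\ge n}\gamma_i$ is nonincreasing, so $\delta_n$ has a positive limit. Hence $(l_n+b_n\mu)\delta_n/\delta_{n+1}\to\mu<\lambda$, and (3.1) gives, for large $n$,
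$$\|k_n-(p_n-v_n)\|=\delta_n\|Tp_n-Tv_n\|\le\lambda\|p_n-v_n\|.$$
The triangle inequality yields the first half of (3.4). Squaring yields $\|k_n\|^2\le2\langle p_n-v_n,k_n\rangle$. Thus $\vartheta_n\ge\frac12$ unless $k_n=0$, which proves the rest. □

Part (a) of the next lemma is standard and appears as [8, Lemma 3.8]. Part (b), needed only in setting (B), uses Minty's segment argument [12].

**Lemma 3.2.** *Assume $(C_1)$. Let $z_j\in K$ satisfy $z_j\rightharpoonup\omega$ and*
$$\liminf_j\langle Tz_j,y-z_j\rangle\ge0\qquad\forall y\in K. \tag{3.5}$$
*Then $\omega\in\mathrm{VI}(K,T)$, provided that either*

*(a) $T$ is weakly pseudomonotone on $K$, or*

*(b) $T$ is pseudomonotone on $K$ and sequentially weakly continuous.*

*Proof.* As $K$ is weakly closed, $\omega\in K$. Fix $y\in K$ and put $\Delta=\langle T\omega,\omega-y\rangle$. We must show that $\Delta\le0$.

(a) Applying (3.5) at the point $\omega$ gives $\limsup_j\langle Tz_j,z_j-\omega\rangle\le0$. Definition 2.1 and (3.5) then give $\Delta\le\liminf_j\langle Tz_j,z_j-y\rangle\le0$.

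(b) Suppose $\Delta>0$. For $0<t<1$, put $y_t=\omega+t(y-\omega)\in K$. Since $y_t-z_j=(y-z_j)+(1-t)(\omega-y)$ and $Tz_j\rightharpoonup T\omega$, (3.5) gives
$$\liminf_j\langle Tz_j,y_t-z_j\rangle\ge(1-t)\Delta>0.$$
By pseudomonotonicity, $\langle Ty_t,y_t-z_j\rangle\ge0$ for large $j$. Letting $j\to\infty$ gives $\langle Ty_t,y-\omega\rangle\ge0$. Letting $t\to0$ then gives $\Delta\le0$, a contradiction. □

**Lemma 3.3.** *Assume (A) or (B), and put $g_n=\|p_n-\hat x\|-\|m_n-\hat x\|$.*

*(i) $g_n\ge0$ for all large $n$.*

*(ii) Suppose that, along an infinite set of indices, $p_n$ is bounded, $g_n\to0$ and $m_n\rightharpoonup\omega$. Then $\omega\in\Omega$.*

*Proof.* Let $n$ be large enough for Lemma 3.1, and put $w_n=p_n-\rho h_n$. We apply Lemma 2.2 to each of the moves $p_n\mapsto w_n\mapsto s_n\mapsto m_n$.

By (3.3) with $y=\hat x$ and by (M), we have $\langle k_n,v_n-\hat x\rangle\ge0$. Therefore
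$$\langle h_n,p_n-\hat x\rangle\ge\vartheta_n\langle k_n,p_n-v_n\rangle=\|h_n\|^2.$$
Since $\hat x\in M_n$, Lemma 2.1 gives
$$\langle w_n-s_n,w_n-\hat x\rangle\ge\|w_n-s_n\|^2.$$
For the third move we have (2.1), with $x=s_n$ and $z=\hat x$. Lemma 2.2 with $(t,\tau)=(\rho,2)$, $(1,2)$ and $(\sigma_n,1-\kappa)$ now yields
$$\rho(2-\rho)\|h_n\|^2+\|w_n-s_n\|^2+a(1-\kappa-b)\|s_n-Fs_n\|^2\le\|p_n-\hat x\|^2-\|m_n-\hat x\|^2. \tag{3.6}$$
This proves (i).

For (ii), take all limits along the given indices. The right side of (3.6) is at most $2\|p_n-\hat x\|g_n$, which tends to $0$. Hence $h_n$, $w_n-s_n$ and $s_n-Fs_n$ tend to $0$. By (3.4), so do $k_n$ and $p_n-v_n$. The points $v_n,p_n,w_n,s_n,m_n$ thus differ by null sequences, and all converge weakly to $\omega$.

Demiclosedness, applied to $s_n$, gives $F\omega=\omega$. Since $k_n\to0$, $v_n$ is bounded and $\inf_n\delta_n>0$, inequality (3.3) shows that the points $v_n$ satisfy (3.5). Lemma 3.2 gives $\omega\in\mathrm{VI}(K,T)$. □

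**Theorem 3.1.** *Assume (A) or (B). Then every sequence $\{x_n\}$ produced by Algorithm 1 converges in norm to the unique point $\hat x\in\Omega$ with $\hat x=P_\Omega(f(\hat x))$.*

*Proof.* Put $d_n=\|x_n-\hat x\|$ and $u=f(\hat x)-\hat x$. Fix $r>0$ and let $c=(1-\eta)r/2$.

**Claim 1.** *For all large $n$, $\ d_{n+1}\le\max\{r,\ d_n-c\alpha_n\}$.*

Suppose not. By Lemma 3.3(i), there is an infinite set $S$ of indices on which
$$d_{n+1}>r,\qquad d_n<d_{n+1}+c\alpha_n,\qquad g_n\ge0. \tag{3.7}$$
For $n\in S$, take the inner product of
$$x_{n+1}-\hat x=\alpha_n\big(f(q_n)-f(\hat x)\big)+(1-\alpha_n)(m_n-\hat x)+\alpha_nu$$
with the unit vector $e_n=(x_{n+1}-\hat x)/d_{n+1}$. Using (3.2) and then (3.7), we get
$$\begin{aligned}d_{n+1}&\le\alpha_n\eta(d_n+\theta_n)+(1-\alpha_n)(d_n+\phi_n-g_n)+\alpha_n\langle u,e_n\rangle\\ &\le\big(1-(1-\eta)\alpha_n\big)d_{n+1}+c\alpha_n-(1-\alpha_n)g_n+\alpha_n\langle u,e_n\rangle+\alpha_n\theta_n+\phi_n.\end{aligned}$$
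Rearranging and dividing by $\alpha_n$ gives
$$(1-\eta)d_{n+1}+\frac{1-\alpha_n}{\alpha_n}\,g_n\ \le\ c+\langle u,e_n\rangle+\theta_n+\frac{\phi_n}{\alpha_n}\qquad(n\in S). \tag{3.8}$$

From here on, bounds and limits are taken along $S$. The right side of (3.8) is bounded, and both terms on the left are nonnegative. Hence $d_{n+1}$ is bounded and, because $\alpha_n\to0$, we have $g_n\to0$. By (3.7) and (3.2), the points $x_n,p_n,q_n,m_n$ are bounded too.

Shrink $S$ so that $m_n\rightharpoonup\omega$. Then $\omega\in\Omega$ by Lemma 3.3(ii). Moreover, $x_{n+1}-m_n=\alpha_n(f(q_n)-m_n)\to0$, so
$$\langle u,x_{n+1}-\hat x\rangle\to\langle f(\hat x)-\hat x,\omega-\hat x\rangle\le0,$$
where the inequality is Lemma 2.1 for $\hat x=P_\Omega(f(\hat x))$. As $d_{n+1}>r$, it follows that $\limsup\langle u,e_n\rangle\le0$. Now (3.8) and $(C_7)$ give $(1-\eta)r\le c$, contrary to the choice of $c$.

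**Claim 2.** *For all large $n$, $\ d_n\le r$.*

Let Claim 1 hold for $n\ge N$. If $d_{n+1}>r$ for every $n\ge N$, then $d_{n+1}\le d_n-c\alpha_n$ for every $n\ge N$. This is impossible because $\sum\alpha_n=\infty$. So $d_n\le r$ for some $n>N$, and Claim 1 carries this bound to all later indices.

Since $r>0$ was arbitrary, $x_n\to\hat x$. □

**Corollary 3.1.** *Assume (A) or (B). The conclusion of Theorem 3.1 holds in particular when $F$ is quasi-nonexpansive, and when one or both inertial terms are removed. If $f\equiv0$, the limit is the element of $\Omega$ of least norm.*

*Proof.* A quasi-nonexpansive mapping is $0$-demicontractive. Step 1 permits $\varepsilon_n=0$ and $\varsigma_n=0$. If $f\equiv0$, then $\hat x=P_\Omega(0)$. □

**Remark 3.2.** The proof uses slightly less than was assumed. The condition $\theta_n/\alpha_n\to0$ can be weakened to $\theta_n\to0$, as (3.8) shows. In setting (A), condition $(C_4)$ is never used.

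## 4. EXAMPLES

In finite dimensions, weak and strong convergence coincide. Every continuous operator therefore satisfies Definition 2.1 and $(C_4)$, whatever its monotonicity properties.

**Example 4.1** (Conditions $(C_1)$–$(C_9)$ do not suffice). Let $X=K=\mathbb R$, and take
$$Tx=-x,\qquad Fx=x,\qquad J\equiv0,\qquad f\equiv0.$$
Choose any admissible parameters and any $x_1\ne0$. Then $(C_1)$–$(C_9)$ hold, with $L=1$, $\Omega=\{0\}$ and $\hat x=0$.

If $x_n\ne0$, Algorithm 1 gives
$$p_n=x_n,\quad v_n=(1+\delta_n)x_n,\quad M_n=\mathbb R,\quad k_n=-\delta_n(1+\delta_n)x_n,\quad\vartheta_nk_n=-\delta_nx_n.$$
Hence $m_n=s_n=(1+\rho\delta_n)x_n$, and
$$x_{n+1}=(1-\alpha_n)(1+\rho\delta_n)\,x_n.$$
Thus $x_n\neq0$ for all $n\ge1$, and the stopping test of [8] is never met. Lemma 3.1 gives $\delta_n\ge\min\{\delta_1,\mu\}$, so the factors $(1-\alpha_n)(1+\rho\delta_n)$ have lower limit greater than $1$. Therefore $|x_n|\to\infty$.

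This disproves Theorem 3.1 of [8] as printed. The error lies in [8, Lemma 3.10], which would give $|s_n|\le|p_n|$ for large $n$. That estimate needs a sign condition such as $\langle Tv_n,v_n-\hat x\rangle\ge0$, which is what (M) supplies.

**Example 4.2** (Setting (A) reaches beyond pseudomonotone operators). Let $X=K=\mathbb R$, $Tx=\min\{x,|x-1|\}$ and $Fx=x/2$. Then $T$ is $1$-Lipschitz, $\mathrm{VI}(K,T)=\{0,1\}$ and $\Omega=\{0\}$. Since $y\,Ty\ge0$ for all $y$, condition (M) holds. Theorem 3.1 therefore applies for all admissible $J$, $f$ and parameters. However, $(m_1)$ fails for $x=1$ and $y=1/2$.

## 5. APPLICATION TO IMAGE RESTORATION PROBLEMS

The restoration model in [8] is
$$\min_{x\in K}\ \tfrac12\|Ax-\bar y\|^2, \tag{5.1}$$
where $A$ is a blurring matrix, $\bar y$ is the observed image, and $K\subset\mathbb R^N$ is nonempty, closed and convex. The minimizers form the closed convex set $\mathrm{VI}(K,T)$ for $Tx=A^{\mathsf T}(Ax-\bar y)$.

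This operator is monotone and Lipschitz, so the correction places no further restriction on the model. Setting (B) applies whenever $(C_3)$ and $(C_5)$–$(C_9)$ hold. For instance, suppose that (5.1) has a minimizer, and take $F=I$ and $f\equiv0$. By Corollary 3.1, Algorithm 1 with any admissible $J$ and parameters converges to the minimizer of least norm.

## 6. CONCLUSIONS

The convergence theorem of [8] fails under its printed hypotheses. It holds, for the full range of parameters, if the Minty inequality is assumed at the intended limit or if pseudomonotonicity is taken in the sense of Karamardian. In both cases, inequality (3.8) does the work usually divided among a boundedness proof, a recursion for squared distances, and a lemma on real sequences.
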